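# Equipartition of the postdiction error for almost every causal filter in small noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $r$-dimensional stationary input and the $m$-dimensional output of a causal filter form a singular process of dimension $d=m+r$, which may be deterministic in reverse time. We study this process in additive noise of intensity $\varepsilon$, when the input and noise spectra are bounded and coercive. The prediction error covariance has $r$ eigenvalues of order $1$ and $m$ of order $\varepsilon$. In contrast, for almost every filter (in the sense of prevalence) in each Sobolev class of positive order, all $d$ eigenvalues of the postdiction error covariance are of order $\varepsilon^{m/d}$, up to logarithmic factors. For filters with independent centered Gaussian coefficients of size $k^{-\alpha-1/2}$, $\alpha>0$, the rescaled covariance converges in probability to a positive definite matrix. The limit depends on the input and noise spectra only through an explicit scalar factor. For the same filters, a window of length $n$ acts as additional noise of intensity $n^{-2\alpha}$, again up to logarithmic factors.

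## I. Introduction

Let $\Omega_{\rm f}$ and $\Omega_{\rm b}$ be the error covariances when the present value of a multivariate stationary process is estimated from its past and from its future, respectively. In terms of the power spectrum $\Phi$, the Wiener–Masani formula [1] gives
$$\det\Omega_{\rm f}=\det\Omega_{\rm b}=\exp\Big\{\frac1{2\pi}\int_{-\pi}^{\pi}\log\det\Phi(\theta)\,d\theta\Big\}.\tag{1}$$
This fixes the product of the eigenvalues. It leaves open how the product is shared among them, and the sharing may depend on the direction of time.

When $\Phi$ is singular, it can happen that $\Omega_{\rm b}=0$ and $\Omega_{\rm f}\ne0$. Chen, Karlsson and Georgiou [2] characterized the regular rank-one processes with this property, using the theory of Douglas, Shapiro and Shields [3]; see also [4, Section 4.5]. Any white measurement noise makes the spectrum coercive and destroys exact determinism. Accordingly, [2] ends by asking what happens as a coercive spectrum degenerates, and which scales and window lengths are needed for estimation in the two directions.

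We answer these questions for typical filters. The process consists of an $r$-dimensional input $y$ and the $m$-dimensional output $x=g(z)y$ of a causal filter, both observed in noise of intensity $\varepsilon$. The input and noise spectra are bounded and coercive. The two examples in [2] are of this form with $\varepsilon=0$, and such deterministic relations are the basis of the modeling of low-rank processes [5]. With $d=m+r$, the eigenvalues have the orders
$$\Omega_{\rm f}:\ (\underbrace{1,\dots,1}_{r},\underbrace{\varepsilon,\dots,\varepsilon}_{m}),\qquad\qquad\Omega_{\rm b}:\ (\varepsilon^{m/d},\dots,\varepsilon^{m/d}).$$
The first statement is elementary. We prove the second, up to logarithms, for a prevalent set [6] of filters in each Sobolev class of positive order. Thus almost every such filter is postdicted nearly as accurately as (1) permits. For Gaussian filters with power-law decay we prove more. The co-analytic spectral factor, whose absence at $\varepsilon=0$ is the theme of [2], has a nonsingular limit in probability after rescaling. For these filters we also find the joint dependence of both errors on noise and window length, up to logarithms.

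Rates of prediction for deterministic *scalar* processes go back to Rosenblatt [7] and are surveyed in [8]. Small-noise limits and rank-deficient factorizations are well understood for *rational* spectra [9], [10], where one-sided determinism does not occur. We know of no earlier rates for typical non-rational filters.

The proofs adapt two known ideas. One is Wegner's spectral averaging [11], which has been applied to random Toeplitz matrices in [12] and to a different class of random Hankel operators in [13]. The other is the view of spectral factorization as a Dirichlet problem for Hermitian metrics, due to Donaldson [14] and to Coifman and Semmes [15].

Section II sets up the factorization problem. Section III collects what holds for every filter. Section IV introduces random filters and the averaging estimate. Section V states the three theorems, and Section VI discusses them. The longer proofs are in the Appendix.

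We write $\mathbb D$ for the unit disc, $\mathbb T$ for the unit circle, $H_2$ for the Hardy space, and $\omega_w$ for harmonic measure on $\mathbb T$ at $w\in\mathbb D$. An integral without a measure is taken with respect to $\omega_0$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. We put $\partial=\partial/\partial z$ and $\bar\partial=\partial/\partial\bar z$. Positive constants $c,C$ may change from line to line, and $C_d$ depends on $d$ only.

## II. Preliminaries

As in [2], $z$ denotes the unit delay. Let $m,r\ge1$, and let $g(z)=\sum_{k\ge0}g_kz^k$ be an $m\times r$ filter with entries in $H_2$. We observe
$$\xi_k=\begin{pmatrix}x_k\\ y_k\end{pmatrix}+\sqrt\varepsilon\,v_k,\qquad x_k=\sum_{j\ge0}g_jy_{k-j},\qquad 0\le\varepsilon\le1.$$
Here $y$ and $v$ are uncorrelated zero-mean stationary processes. Throughout, their spectral densities $\Phi_y$ and $\Phi_v$ are *bounded and coercive*, that is, they lie between $cI$ and $CI$.

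Let $\Omega_{\rm b}(n,\varepsilon)$ be the error covariance of the best linear estimate of $\xi_0$ from $\xi_1,\dots,\xi_n$. Define $\Omega_{\rm f}(n,\varepsilon)$ in the same way from $\xi_{-1},\dots,\xi_{-n}$. We omit $n$ when $n=\infty$.

Put $f=g^*=\sum g_k^*z^{-k}$ on $\mathbb T$, and let $f_n$ be the sum over $k\le n$. Let $\Phi_\varepsilon$ be the spectrum of $\xi$. If $p=\sum p_jz^j$ has blocks $a\in\mathbb C^m$ and $b\in\mathbb C^r$, then the variance of $\sum p_j^*\xi_j$ is
$$\int p^*\Phi_\varepsilon p=\int(fa+b)^*\Phi_y(fa+b)+\varepsilon\int p^*\Phi_vp.\tag{2}$$
Hence $q^*\Omega_{\rm b}(n,\varepsilon)q$ is the infimum of (2) over polynomials of degree at most $n$ with $p_0=q$. For $\Omega_{\rm f}$ one uses polynomials in $z^{-1}$.

If $\Phi$ and $\Phi^{-1}$ are integrable, there is a unique factorization $\Phi=P^*P$ with $P,P^{-1}\in H_2$ and $P(0)>0$ [1], [4]. We call $P$ the *factor* of $\Phi$. Then $P^*$ is the co-analytic spectral factor, and $\Omega_{\rm b}=P(0)^*P(0)$. The infimum over $H_2$ is attained at $p=P^{-1}P(0)q$. We always write
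$$F=P^{-1},\qquad Q=(\det P)^{-1/d}P,$$
where the root is positive at $0$.

**Lemma 1.** *The factors of two such densities satisfy*
$$\log\|\tilde P(w)P(w)^{-1}\|\le\int\log\|\tilde\Phi^{1/2}\Phi^{-1/2}\|\,d\omega_w,\qquad w\in\mathbb D.$$

*Proof.* The entries of $\tilde PP^{-1}$ are in the Hardy space $H_1$, so the logarithm of its norm lies below the Poisson integral of its boundary values. ∎

For $\eta>0$ define
$$L=L_\eta=\begin{pmatrix}\eta I&0\\ f&I\end{pmatrix}.$$
With $\eta=\sqrt\varepsilon$ we have $\Phi_\varepsilon=L^*W_\varepsilon L$, where
$$W_\varepsilon=\begin{pmatrix}0&0\\0&\Phi_y\end{pmatrix}+\begin{pmatrix}I&0\\-f&\eta I\end{pmatrix}^{\!*}\Phi_v\begin{pmatrix}I&0\\-f&\eta I\end{pmatrix},\qquad cI\le W_\varepsilon\le C(1+|f|^2)I.\tag{3}$$
We will mostly work with $L^*WL$ for a fixed bounded coercive *weight* $W$. By Lemma 1, its factor depends continuously on $f\in L_2$ in the sense that $P(w)^*P(w)$ does, for each $w$ and $\eta$.

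## III. Comparison of predictor/postdictor error for an arbitrary filter

**Proposition 2.** *Let $g\in H_2$. The $r$ largest eigenvalues of $\Omega_{\rm f}(n,\varepsilon)$ lie in $[c,C]$, and the other $m$ are at most $C(\varepsilon+\sum_{k>n}|g_k|^2)$. For $n=\infty$ these $m$ eigenvalues lie in $[c\varepsilon,C\varepsilon]$. Moreover,*
$$\|\Omega_{\rm b}(\varepsilon)\|\ge c\,\varepsilon^{m/d}.\tag{4}$$

*Proof.* Let $p$ be a polynomial in $z^{-1}$ with $a_0=0$. Then $fa+b$ has constant term $b_0$, so (2) is at least $c|b_0|^2$. The choice $a=a_0$, $b=-f_na_0$ makes (2) at most $C(\varepsilon+\sum_{k>n}|g_k|^2)|a_0|^2$. The first assertion follows by the min-max principle. By (1) and (3), both determinants lie between $c\varepsilon^m$ and $C\varepsilon^m$ when $n=\infty$. This gives the rest. ∎

For the moving-average example of [2], where $m=r=1$, the matrix $\Omega_{\rm b}(0)$ has rank one. The eigenvalues are then of orders $1$ and $\varepsilon$ in both directions, and (4) is far from sharp. For (4) to be sharp, all eigenvalues of $\Omega_{\rm b}(\varepsilon)$ must be comparable.

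## IV. A random non-reversible process

The non-reversible example of [2] has $g_k=1/(1+k)$. Giving these coefficients independent Gaussian gains leads to the case $\alpha=1/2$ of the following model.

**Definition 3.** A *Gaussian filter of index* $\alpha>0$ has coefficients $g_k$ whose entries are independent centered Gaussian variables, all real or all circular complex. The entries of $g_k$ have variance $\sigma_k^2$, where
$$c(1+k)^{-\alpha-1/2}\le\sigma_k\le C(1+k)^{-\alpha-1/2}.$$

The filter is drawn once and is known to the estimator. From now on, probabilities and expectations refer to this draw.

We recall the Salem–Zygmund inequality [16, Chapter 6]. Suppose that a trigonometric polynomial has at most $2n$ consecutive frequencies and independent centered Gaussian coefficients of variance at most $\sigma^2$. Then its maximum modulus is at most $C\sigma\sqrt{n\log n}$, except with probability $n^{-4}$. Summing over dyadic blocks shows that, almost surely, a Gaussian filter is continuous on $\mathbb T$ and
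$$\|f-f_n\|_\infty\le Cn^{-\alpha}\sqrt{\log n}\quad\text{for all large }n.\tag{5}$$

The essential property of the model is that a pole can be added to $f$ anywhere in the disc without changing its law much. Put
$$\delta_0(w)=1-|w|^2,\qquad e_w(z)=\frac{\delta_0(w)^{1+\alpha}}{z-w},$$
and let $e$ be one of the two functions
$$e_w+e_{\bar w},\qquad i(e_w-e_{\bar w}).\tag{6}$$
Then $e=\sum_{k\ge1}\hat e_kz^{-k}$ has real coefficients, and
$$\sum_k\hat e_k^2/\sigma_k^2\le C\delta_0(w)^{2+2\alpha}\sum_{k\ge1}k^{2\alpha+1}|w|^{2k-2}\le C.$$
Let $E$ be an $r\times m$ matrix unit. If $e\ne0$, orthogonal decomposition of the Gaussian coefficients gives
$$f=f^\perp+t\,eE,\tag{7}$$
where $t$ is a real Gaussian variable, independent of $f^\perp$, whose density is bounded uniformly in $w$.

Let $P_2$ consist of the last $r$ columns of $P$, and $F_1$ of the first $m$ rows of $F$. Set
$$s(z)=|P_2(z)|\,|F_1(z)|.$$
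For the density $L^*L$ we have $P_2^*P_2=I$ and $F_1F_1^*=\eta^{-2}I$ on $\mathbb T$. Therefore
$$s(z)\le\sqrt{mr}/\eta,\tag{8}$$
with equality if $g=0$. Averaging over $t$ in (7) removes the dependence on $\eta$.

**Lemma 4.** *Let $g$ be the sum of a fixed filter in $H_2$ and a Gaussian filter of index $\alpha$, and let $W$ be a fixed weight. The factor of $L_\eta^*WL_\eta$ satisfies*
$$\mathbb E\,s(w)\le C\delta_0(w)^{-\alpha}\qquad\text{for all }w\in\mathbb D,\ \eta>0.$$

*Proof.* See the Appendix. ∎

## V. Equipartition of the postdiction error

Let $H_2^\beta$ be the Hilbert space of real, or of complex, filters with $\sum(1+k)^{2\beta}|g_k|^2<\infty$. A Borel subset is *prevalent* if some Borel probability measure gives full mass to all its translates [6]. In finite dimensions this means full Lebesgue measure.

**Theorem 5.** *There are constants $\kappa_d\in(0,1/2]$ and $C_d$ with the following property. Let $\beta>0$ and $\alpha=\beta/(1-\kappa_d/2)$. Let $g$ be the sum of any fixed filter in $H_2^\beta$ and a Gaussian filter of index $\alpha$. Almost surely, for all bounded coercive $\Phi_y,\Phi_v$,*
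$$\Big(\log\frac1\varepsilon\Big)^{-C_d}\varepsilon^{m/d}I\le\Omega_{\rm b}(\varepsilon)\le\Big(\log\frac1\varepsilon\Big)^{C_d}\varepsilon^{m/d}I\tag{9}$$
*for all sufficiently small $\varepsilon>0$. In particular, (9) holds for a prevalent set of filters in $H_2^\beta$, and almost surely for a Gaussian filter of any index.*

To prove this we compare $Q$ with an explicit smooth matrix function. Fix $\alpha>0$ and $0<\eta\le2^{-\alpha}$, and put $\kappa=\kappa_d\alpha$. Let
$$\delta(z)=1-|z|^2/R^2,$$
where $R\in(1,\sqrt2]$ is chosen so that $\delta^\alpha=\eta$ on $\mathbb T$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Define
$$\varphi(z)=\sum_{k\ge0}\chi(k\delta(z))\,g_k^*z^{-k}.$$
The sum is finite, and $|z|^{-k}\le\sqrt2$ in every nonzero term. Thus $\varphi$ is smooth on the closed disc. The comparison function is
$$M=\delta^{\alpha J}U(\varphi),\qquad U(\varphi)=\begin{pmatrix}I&0\\ \varphi&I\end{pmatrix},\qquad J=\frac1d\begin{pmatrix}rI_m&0\\0&-mI_r\end{pmatrix}.$$

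The failure of $\varphi$ to be an analytic extension of $f$ is measured by
$$X=\delta^{1-\alpha}|\bar\partial\varphi|+\delta^{2-\alpha}|\partial\bar\partial\varphi|\ \text{ in }\mathbb D,\qquad X_{\mathbb T}=\delta^{-\alpha}|f-\varphi|\ \text{ on }\mathbb T.$$
The derivatives in $X$ involve only those $g_k$ with $\frac1{4\delta}\le k\le\frac1{2\delta}$, with multipliers $O(\delta^{-1})$ and $O(\delta^{-2})$, respectively. The difference $f-\varphi$ involves only $k\ge\frac1{4\delta}$.

For a base point $w\in\mathbb D$, put
$$\rho(z)=\log\frac{|1-\bar wz/R^2|^2}{\delta(z)\delta(w)},\qquad\nu=\partial\bar\partial\rho=\frac1{R^2\delta^2},\qquad d\mu_w=\frac2\pi\log\Big|\frac{1-\bar wz}{z-w}\Big|\,\nu\,d\mathrm{Area}.$$
Then $\rho\ge0$, $\rho(w)=0$ and $|\partial\rho|\le3/\delta$. Also,
$$\int_{\mathbb D}e^{-\kappa\rho}d\mu_w\le\frac2\pi\int_{\mathbb D}\log\frac1{|z|}\,(1-|z|^2)^{\kappa-2}\,d\mathrm{Area}<\infty.\tag{10}$$
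To see this, replace the Green function of $\mathbb D$ by the larger one of $\{|z|<R\}$ and apply a Möbius map. Finally, let
$$\Lambda(w)=1+\int_{\mathbb D}(X^2+\delta^\alpha s)\,e^{-\kappa\rho}d\mu_w+\int X_{\mathbb T}^2\,e^{-\kappa\rho}d\omega_w,$$
where $s$ is computed from the factor of $L^*L$. The next lemma involves no randomness.

**Lemma 6.** *If $\kappa_d$ is small enough, then for every $g\in H_2$ and $w\in\mathbb D$ the factor of $L^*L$ satisfies*
$$\|(Q(w)M(w)^{-1})^{\pm1}\|\le C\,\Lambda(w)^{C_d},$$
*where $C$ depends only on $\alpha$ and $d$.*

*Proof.* See the Appendix. ∎

*Proof of Theorem 5.* First,
$$\mathbb E\,\delta(z)^\alpha s(z)\le C\quad\text{for all }z\text{ and }\eta.\tag{11}$$
Where $\delta\le2\eta^{1/\alpha}$ this follows from (8). Elsewhere $\delta\le2\delta_0$, and Lemma 4 applies.

Take $w=0$, so that $e^{-\kappa\rho}=\delta^\kappa$. On the support of $X$ we have $d\mu_0\le C\delta^{-1}d\mathrm{Area}$. Parseval's identity on circles gives
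$$\int X^2\delta^\kappa d\mu_0+\int X_{\mathbb T}^2\delta^\kappa\le C\sum_kk^{2\alpha-\kappa}|g_k|^2.$$
This bound does not depend on $\eta$. It is finite almost surely, since $2\alpha-\kappa=2\beta<2\alpha$. The remaining term of $\Lambda(0)$ has bounded expectation by (10) and (11). By the Borel–Cantelli lemma, almost surely $\Lambda(0)\le j^2$ for $\eta=2^{-j}$ and all large $j$.

Now $\det P=\eta^m$ and $M(0)=U(g_0^*)$. Since $P(0)^*P(0)$ increases with $\eta$, Lemma 6 shows that the factor of $L_\eta^*L_\eta$ satisfies
$$\Big(\log\frac1\eta\Big)^{-C_d}\eta^{2m/d}I\le P(0)^*P(0)\le\Big(\log\frac1\eta\Big)^{C_d}\eta^{2m/d}I\tag{12}$$
for all small $\eta$. By (3) and Lemma 1, $\Omega_{\rm b}(\eta^2)$ lies between constant multiples of this matrix. This proves (9). For fixed $\Phi_y,\Phi_v$ and $\varepsilon$, condition (9) is closed in $g$, so the set in the last assertion is Borel. ∎

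*Remark.* Backward determinism alone does not imply (9). Polynomial filters are dense in $H_2^\beta$ and have $\Omega_{\rm b}(0)\ne0$. Hence the filters with $\|\Omega_{\rm b}(\varepsilon)\|>1/\log(1/\varepsilon)$ for arbitrarily small $\varepsilon$ form a dense $G_\delta$ set. By Theorem 5, so do the filters with $\inf_\varepsilon\|\Omega_{\rm b}(\varepsilon)\|=0$. These two sets intersect by Baire's theorem.

Our main result replaces the bounds by a limit.

**Theorem 7.** *Let $g$ be a Gaussian filter of index $\alpha>0$. There is a random analytic function $Q_*:\mathbb D\to SL_d(\mathbb C)$ with $Q_*(0)>0$, determined by $g$ alone, with the following property. For all fixed bounded coercive $\Phi_y,\Phi_v$, the factor $P_\varepsilon$ of $\Phi_\varepsilon$ satisfies*
$$(\det P_\varepsilon)^{-1/d}P_\varepsilon\longrightarrow Q_*\qquad(\varepsilon\to0)$$
*locally uniformly in $\mathbb D$, in probability. In particular,*
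$$\varepsilon^{-m/d}\,\Omega_{\rm b}(\varepsilon)\longrightarrow\exp\Big\{\frac1d\int\log\Big(\det\Phi_y\cdot\det\big[(I,\,-g)\,\Phi_v\,(I,\,-g)^*\big]\Big)\Big\}\;Q_*(0)^2\tag{13}$$
*in probability, and the limit is almost surely positive definite.*

*Proof.* See the Appendix. ∎

The last theorem concerns finite windows and includes the noise-free case.

**Theorem 8.** *Let $g$ be a Gaussian filter of index $\alpha>0$, and let $\Phi_y,\Phi_v$ be bounded and coercive. For $n\ge1$ and $\varepsilon\ge0$ put $\varepsilon_n=\varepsilon+n^{-2\alpha}$. There is $C=C(\alpha,d)$ such that, almost surely, whenever $\varepsilon_n$ is sufficiently small,*
$$\Big(\log\frac1{\varepsilon_n}\Big)^{-C}\varepsilon_n^{m/d}I\le\Omega_{\rm b}(n,\varepsilon)\le\Big(\log\frac1{\varepsilon_n}\Big)^{C}\varepsilon_n^{m/d}I.$$
*The $m$ smallest eigenvalues of $\Omega_{\rm f}(n,\varepsilon)$ equal $\varepsilon_n$ up to the same factors, and the other $r$ are bounded above and away from zero.*

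*Proof.* See the Appendix. ∎

## VI. Concluding remarks

For typical filters, the time-arrow remains visible when a small noise makes the spectrum coercive. Forward in time, $r$ directions stay unpredictable however small the noise is. Backward in time, all directions become predictable at the same rate. The exponent $m/d$ depends only on the numbers of inputs and outputs.

The decay of the impulse response enters through the window. For a Gaussian filter, and up to logarithms, a postdiction error of size $\tau$ requires $\varepsilon\lesssim\tau^{d/m}$ and $n\gtrsim\tau^{-d/(2\alpha m)}$, and these conditions suffice. For the harmonic series with Gaussian gains, the error is of order $\sqrt{\varepsilon+1/n}$ in the same sense.

The theorems give no rate for an individually specified filter, such as the harmonic series itself. We also do not know whether (13) holds almost surely.

## Appendix

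### A. Proof of Lemma 4

Let $f$ be bounded, let $e$ be as in (6), and put
$$N=\begin{pmatrix}0&0\\E&0\end{pmatrix},\qquad Z=PNF.$$
Then $N^2=0$, and replacing $f$ by $f+teE$ replaces $L$ by $L(I+teN)$. A subscript $t$ refers to the perturbed density. We call a function of $t$ *tame* if it is a polynomial, possibly with operator coefficients, divided by a scalar polynomial, with both degrees at most $C_d$.

**Lemma 9.** *Let $T_t$ be the Toeplitz operator on $H_2$ with symbol $L_t^*WL_t$. Then $T_t^{-1}$ is tame. So is $\theta_t(w)$, where $\theta=F\,\partial P$.*

*Proof.* On $H_2$, multiplication by $eN$ is the sum of a Toeplitz operator $S$ and a Hankel operator $\Gamma$ of rank at most two. Since $N^2=0$, we have $S^2=0$ and $\Gamma S=0$. Thus multiplication by $I+teN$ equals $(I+t\Gamma)(I+tS)$, and
$$T_t=(I+tS)^*(T_0+tR_1+t^2R_2)(I+tS).$$
Here $R_1,R_2$ are self-adjoint, with ranges in a fixed space of dimension at most four. The outer factors have inverses $I-tS^*$ and $I-tS$. Inverting the middle factor reduces to inverting a matrix of size at most four with quadratic entries. Hence $T_t^{-1}$ is tame.

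The operator $T_t^{-1}$ maps $q/(1-\bar wz)$ to $K_t(z)q/(1-\bar wz)$, where $K_t(z)=F_t(z)F_t(w)^*$. Therefore $\theta_t(w)=-\partial K_t(w)\,K_t(w)^{-1}$ is tame. ∎

*Proof of Lemma 4.* By continuity in $f\in L_2$ and Fatou's lemma, we may assume that the fixed filter is a polynomial, because the constant obtained below does not depend on it. Then $f$ is bounded.

Let $\mathcal L_t:H_2\to L_2$ be multiplication by $P(I+teN)$. The orthogonal projection onto its range, $\Pi_t=\mathcal L_tT_t^{-1}\mathcal L_t^*$, is tame. It therefore stays in a real space of operators of bounded dimension. In an Auerbach basis of that space, its coordinates are real rational functions of bounded degree and of modulus at most one. Such functions have total variation at most $C_d$, so
$$\int_{\mathbb R}\|\dot\Pi_t\|\,dt\le C_d.\tag{14}$$

On $\mathbb T$ we have $P(I+teN)=V_tP_t$ with $V_t$ unitary, and $\dot{\mathcal L}_t$ is multiplication by $V_tP_teN$. Differentiating $\Pi_t\mathcal L_t=\mathcal L_t$ gives
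$$\dot\Pi_tV_tu=(I-\Pi_t)V_t\,eZ_tu,\qquad u\in H_2.$$
Since $\Pi_t$ projects onto $V_tH_2$, the Hankel operator with symbol $eZ_t$ has norm at most $\|\dot\Pi_t\|$. By (7) and (14), the Hankel operator with symbol $eZ$ has expected norm at most $C$.

This holds for both functions (6), and hence also for $e_w$. The Hankel operator with symbol $e_wZ$ is $u\mapsto e_wZ(w)u(w)$, and its norm is $\delta_0(w)^\alpha|Z(w)|$. Finally, $s^2=\sum_E|Z|^2$, where the sum is over all matrix units. ∎

### B. Proof of Lemma 6

We need two lemmas. The second is a differential inequality of the kind used in [14].

**Lemma 10.** *Let $h>0$ be a $d\times d$ matrix with $\det h=1$, partitioned like $J$. Put $\Sigma=\operatorname{tr}h_{22}\cdot\operatorname{tr}(h^{-1})_{11}$. Then*
$$\operatorname{tr}(J\log h)\ge C_d^{-1}|\log h|-C_d(1+\log^+\Sigma).$$

*Proof.* Let $e^{\lambda_i}$ be the eigenvalues of $h$, and choose orthonormal eigenvectors. Let $p_i$ and $q_i=1-p_i$ be the squared norms of the two blocks of the $i$th eigenvector. Since $\sum p_i=m$, $\sum q_i=r$ and $\sum\lambda_i=0$,
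$$d\operatorname{tr}(J\log h)=\sum_{i,j}p_jq_i(\lambda_j-\lambda_i)=\Sigma_1-2\sum_{i,j}p_jq_i(\lambda_i-\lambda_j)^+,$$
where $\Sigma_1=\sum p_jq_i|\lambda_j-\lambda_i|$. We have $p_jq_i\le\min(1,\Sigma e^{\lambda_j-\lambda_i})$. So each term of the last sum is at most $1+\log^+\Sigma$.

Choose $i_0,j_0$ with $q_{i_0},p_{j_0}\ge1/d$. Then $|\lambda_{i_0}-\lambda_{j_0}|\le d^2\Sigma_1$. For each $k$, either $p_k$ or $q_k$ is at least $1/2$, so $\lambda_k$ is within $2d\Sigma_1$ of $\lambda_{i_0}$ or of $\lambda_{j_0}$. As $\sum\lambda_k=0$, we get $|\log h|\le C_d\Sigma_1$. ∎

**Lemma 11.** *Let $Q$ be analytic and $M_1$ smooth, both with invertible values. Put $A=QM_1^{-1}$, $h=A^*A$, $D=(1+|\log h|^2)^{1/2}$ and $B=M_1\bar\partial(M_1^{-1})$. Then*
$$\partial\bar\partial D\ge\frac{\operatorname{tr}(\Theta\log h)}D,\qquad\Theta=\partial B+(\partial B)^*+[B,B^*].$$

*Proof.* Suppose first that $A$ is analytic. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\log h$. The sum $\lambda_1+\dots+\lambda_k=2\log\|\wedge^kA\|$ is subharmonic, and it is harmonic for $k=d$. By summation by parts, $\sum c_i\lambda_i$ is subharmonic whenever $c_1\ge\dots\ge c_d$. The maximum over such unit vectors $(c_i)$ is $|\log h|$. Hence $D$ is subharmonic.

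In general, fix $z_0$ and put $u=z-z_0$ and $k(z)=M_1(z_0)M_1(z)^{-1}$. Let $H$ consist of the terms $1,u,u^2$ of the Taylor series of $kk^*$. Then
$$kk^*=H\big(I+|u|^2\Theta(z_0)+O(|u|^3)\big)H^*.$$
Indeed, $B=k^{-1}k_{\bar z}$ and $k(z_0)=I$, so at $z_0$
$$(kk^*)_{z\bar z}-(kk^*)_z(kk^*)_{\bar z}=(k_{z\bar z}-k_zk_{\bar z})+(k_{z\bar z}-k_zk_{\bar z})^*+[k_{\bar z},(k_{\bar z})^*]=\Theta.$$
Thus $A$ has the same singular values as $A_1(I+\frac12|u|^2\Theta(z_0)+O(|u|^3))$, where $A_1=QM_1(z_0)^{-1}H$ is analytic and $A_1(z_0)=A(z_0)$.

The last factor changes $A_1^*A_1$ by $\frac12|u|^2(\Theta h+h\Theta)+O(|u|^3)$. It therefore changes $D$ by $|u|^2\operatorname{tr}(\Theta\log h)/D+O(|u|^3)$, with coefficients evaluated at $z_0$. The analytic case, applied to $A_1$, finishes the proof. ∎

*Proof of Lemma 6.* Write $\Lambda=\Lambda(w)$, which is finite by (8). Apply Lemma 11 with
$$M_1=\ell^JU(\varphi),\qquad\ell=\Lambda\,\delta^\alpha e^{\kappa\rho}.$$
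We have $\partial\bar\partial\log\ell=-(\alpha-\kappa)\nu$ and $|\partial\log\ell|\le C/\delta$. Also,
$$B=-J\,\bar\partial\log\ell-\begin{pmatrix}0&0\\ \ell^{-1}\bar\partial\varphi&0\end{pmatrix}.$$
Since $\delta^\alpha/\ell=e^{-\kappa\rho}/\Lambda\le1$, it follows that
$$\Theta=2(\alpha-\kappa)\nu J+\mathcal E,\qquad|\mathcal E|\le C\nu\,(1+X^2)\,e^{-\kappa\rho}/\Lambda.$$
In particular, $\partial\bar\partial D\ge-C\nu-|\mathcal E|$ everywhere.

The last $r$ columns of $A$ are those of $Q$ multiplied by $\ell^{m/d}$. The first $m$ rows of $A^{-1}$ are those of $Q^{-1}$ multiplied by $\ell^{r/d}$. Hence $\Sigma=(\ell s)^2$ in Lemma 10. Since $\kappa\le\alpha/2$, there are constants $c_1,C_1$, depending only on $d$, such that with $\gamma=c_1\alpha$,
$$\partial\bar\partial D\ge\gamma\nu-|\mathcal E|\quad\text{wherever}\quad D\ge C_1(1+\log^+(\ell s)).\tag{15}$$
Choose $\kappa_d\le1/2$ so that $2\kappa_d\max(C_1,\sqrt d)\le c_1$.

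We claim that at every point where $D\ge\gamma\rho+C_1(1+2\log\Lambda)$,
$$\partial\bar\partial(D-\gamma\rho)\ge-C\nu\,(1+X^2+\delta^\alpha s)\,e^{-\kappa\rho}/\Lambda.\tag{16}$$
If $\delta^\alpha s\le\Lambda e^{\kappa\rho}$, then $\log^+(\ell s)\le2\log\Lambda+2\kappa\rho$, and (15) applies. Otherwise $\delta^\alpha se^{-\kappa\rho}/\Lambda>1$, and (16) follows from the bound that holds everywhere.

Let $G\ge0$ vanish on $\mathbb T$ and have $\partial\bar\partial G$ equal to the right side of (16), which is a bounded function. By (10) and the definition of $\Lambda$, we have $G(w)\le C$. The continuous function
$$Y=D-\gamma\rho-G-C_1(1+2\log\Lambda)$$
is subharmonic where it is positive. So $Y^+$ is subharmonic in $\mathbb D$. It is bounded by a multiple of $1+\log^+|P|$, and $P\in H_2$. Hence $Y^+(w)\le\int Y^+d\omega_w$.

On $\mathbb T$, $Q$ equals $\eta^JU(f)$ up to a unitary left factor. Up to that factor,
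$$A=(\eta/\ell)^J\,U\big((f-\varphi)/\ell\big),\qquad\ell/\eta=\Lambda e^{\kappa\rho}.$$
Consequently,
$$D\le1+2\sqrt d\,\big(\log\Lambda+\kappa\rho+\log(1+X_{\mathbb T}e^{-\kappa\rho})\big)\quad\text{on }\mathbb T.$$
The term in $\rho$ is absorbed by $\gamma\rho$. Jensen's inequality now gives $Y^+(w)\le C_d(1+\log\Lambda)$, so $D(w)\le C+C_d\log\Lambda$. Since $Q(w)M(w)^{-1}=A(w)\Lambda^J$, the lemma follows. ∎

### C. Proof of main theorem (Theorem 7)

Fix two deterministic weights $W,\tilde W$. Let $P,\tilde P$ be the factors of $L_\eta^*WL_\eta$ and $L_{\tilde\eta}^*\tilde WL_{\tilde\eta}$, formed with the same Gaussian filter. Put
$$A=\tilde QQ^{-1},\qquad\psi=\log(|A|^2/d).$$
Since $A$ is analytic with determinant one, $\psi$ is subharmonic and nonnegative. It vanishes exactly where $A$ is unitary.

Let $\varphi_0$ and $M_0$ be defined like $\varphi$ and $M$, with $\delta_0$ in place of $\delta$. Let $K_w$ be the largest of the norms of $(QM_0^{-1})^{\pm1}$ and $(\tilde QM_0^{-1})^{\pm1}$ at $w$. Then $\psi(w)\le4\log K_w$.

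For a Gaussian filter, $\mathbb EX^2\le C$ and $\mathbb EX_{\mathbb T}^2\le C$ at every point. With (10) and (11), this gives $\mathbb E\Lambda(w)\le C$ for all $w$ and $\eta$. By Lemma 1, a change of weight multiplies $Q$ on the left by a bounded matrix with bounded inverse. Moreover, $MM_0^{-1}\to I$ in mean square as $\eta\to0$, uniformly on compact sets. Lemma 6 therefore provides a constant $C_0$ such that, for every $\varrho<1$,
$$\mathbb E\log^2K_w\le C_0\qquad(|w|\le\varrho)\tag{17}$$
once $\eta$ and $\tilde\eta$ are small enough. The constant $C_0$ does not depend on $\varrho$.

The next lemma says that, near the circle, $A$ cannot be almost constant unless it is almost unitary.

**Lemma 12.** *Consider a sequence of triples $(w,\eta,\tilde\eta)$ along which*
$$\mathbb E\log^2K_w\le C_0,\qquad\delta_0(w)/|\operatorname{Im}w|\to0,\qquad\delta_0(w)^2\,\mathbb E\,\partial\bar\partial\psi(w)\to0.$$
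*Then $\mathbb E\psi(w)\to0$.*

*Proof.* Functions without an argument are evaluated at $w$, and $o_{\mathbb P}(1)$ denotes convergence to zero in probability. We have
$$\partial\bar\partial\psi=\min_{\lambda\in\mathbb C}|\partial A-\lambda A|^2/|A|^2,$$
and $A^{-1}\partial A$ has trace zero. Hence $|A^{-1}\partial A|^2\le\|A^{-1}\|^2|A|^2\,\partial\bar\partial\psi$. Also $A^{-1}\partial A=Q(\tilde\theta-\theta)^\circ Q^{-1}$, where $\circ$ denotes the traceless part. As $K_w$ is bounded in probability,
$$\Xi:=\delta_0\,M_0(\tilde\theta-\theta)^\circ M_0^{-1}=o_{\mathbb P}(1).$$

Now replace $f$ by $f+(\zeta e_w+\bar\zeta e_{\bar w})E$, with $\zeta\in\mathbb C$. The real and imaginary axes of $\zeta$ are the two directions (6). Along each of them, the entries of $\Xi$ are tame by Lemma 9. If $u\not\equiv0$ is a scalar tame function, then $|\dot u|>\lambda|u|$ is possible only within distance $C_d/\lambda$ of a zero or pole of $u$. By (7), this event has probability at most $C/\lambda$. Therefore, at $\zeta=0$,
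$$\partial_{\bar\zeta}\Xi=o_{\mathbb P}(1).\tag{18}$$

We next compute this derivative. By the proof of Lemma 9, $F_t$ is differentiable in $H_2$ along either direction $e$. Differentiating $FF^*=(L^*WL)^{-1}$ gives
$$\dot PF+(\dot PF)^*=eZ+(eZ)^*\quad\text{on }\mathbb T.$$
Let $(eZ)_-$ be the sum of the principal parts of $eZ$ at $w$ and $\bar w$. Since $\dot PF=-P\dot F\in H_2$, it equals $eZ-(eZ)_-+((eZ)_-)^*$ up to a constant. Collecting the terms in $\bar\zeta$, we find
$$(\partial_{\bar\zeta}P)(z)F(z)=\delta_0^{1+\alpha}\Big(\frac{z\,Z(w)^*}{1-\bar wz}+\frac{Z(z)-Z(\bar w)}{z-\bar w}\Big)+\text{const}.$$
We also have $\dot\theta=F\,\partial(\dot PF)\,P$ and $F(\partial Z)P=[\theta,N]$. With $\iota=\delta_0/(w-\bar w)$, which tends to zero, it follows that
$$\delta_0\,\partial_{\bar\zeta}\theta=\delta_0^\alpha\Big((P^*P)^{-1}N^*P^*P+\iota\delta_0[\theta,N]-\iota^2N+\iota^2FZ(\bar w)P\Big).\tag{19}$$
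The right side has trace zero, and the same formula holds with tildes.

Put $h=(QM_0^{-1})^*QM_0^{-1}$ and define $\tilde h$ likewise. Note that $M_0NM_0^{-1}=\delta_0^{-\alpha}N$. The derivative $\partial_{\bar\zeta}\varphi_0$ is a sum of at most $1/\delta_0$ terms of size $O(\delta_0^{1+\alpha})$, so $(\partial_{\bar\zeta}M_0)M_0^{-1}$ is bounded. Subtracting the two versions of (19) and conjugating by $M_0$ gives
$$\partial_{\bar\zeta}\Xi=\tilde h^{-1}N^*\tilde h-h^{-1}N^*h+O(|\Xi|)+O\big(|\iota|^2K_w^2\,\delta_0^\alpha\,(s(\bar w)+\tilde s(\bar w))\big).$$
The last term is $o_{\mathbb P}(1)$ by Lemma 4. Taking adjoints and using (18), we obtain
$$[h^{-1}\tilde h,\,N]=o_{\mathbb P}(1)\quad\text{for every matrix unit }E.$$

A matrix that commutes with all these $N$ has the form $\left(\begin{smallmatrix}\lambda I&0\\ *&\lambda I\end{smallmatrix}\right)$. The matrices $h^{-1}\tilde h$ are bounded in probability, and they have positive eigenvalues and determinant one. In any limit, therefore, $\lambda=1$. By compactness, $|A|^2=\operatorname{tr}(h^{-1}\tilde h)\to d$ in probability. Since $\mathbb E\psi^2\le16C_0$, we conclude that $\mathbb E\psi\to0$. ∎

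*Proof of Theorem 7.* We first show that
$$\psi\to0\quad\text{locally uniformly, in probability, as }\eta,\tilde\eta\to0.\tag{20}$$
Fix $\tau>0$. By Lemma 12 there is $\tau_1>0$ such that $\mathbb E\psi(w)\le\tau$ whenever (17) holds at $w$ and
$$\delta_0(w)\le\tau_1|\operatorname{Im}w|,\qquad\delta_0(w)^2\,\mathbb E\,\partial\bar\partial\psi(w)\le\tau_1.\tag{21}$$
Choose $\varrho_0$ so close to $1$ that the first condition fails on at most a fraction $\tau$ of each circle of radius in $(\varrho_0,1)$.

For $\varrho<1$ and small $\eta,\tilde\eta$, Jensen's formula, (17) and $\psi(0)\ge0$ give
$$\int_{|z|<\varrho}\log\frac\varrho{|z|}\;\mathbb E\,\partial\bar\partial\psi\;d\mathrm{Area}\le C,$$
with $C$ independent of $\varrho$. On the other hand,
$$\int_{\varrho_0<|z|<\varrho}\log\frac\varrho{|z|}\;\delta_0^{-2}\,d\mathrm{Area}\to\infty\qquad(\varrho\to1).$$
Fix $\varrho$ close enough to $1$. Then, for all small $\eta,\tilde\eta$, there is a circle of radius in $(\varrho_0,\varrho)$ on which $\delta_0^2\,\mathbb E\,\partial\bar\partial\psi$ has mean at most $\tau\tau_1$. On that circle (21) fails on at most a fraction $2\tau$, so the mean of $\mathbb E\psi$ is at most $C\tau$. A nonnegative subharmonic function is bounded on a smaller disc by a multiple of its mean on the circle. This proves (20).

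Next, (20) remains true when $W=I$, $\eta=\tilde\eta=\sqrt\varepsilon$, and $\tilde W$ is the random weight $W_\varepsilon$ of (3). Indeed, $W_\varepsilon\to W_0$ uniformly on $\mathbb T$, and $W_0\ge cI$ depends continuously on $g$ in the uniform norm. The continuous filters form a separable space. So, given $\tau>0$, there are finitely many deterministic weights such that, for small $\varepsilon$ and with probability at least $1-\tau$, one of them, $W'$, satisfies
$$e^{-\tau}W'\le W_\varepsilon\le e^\tau W'.$$
By Lemma 1, replacing $W_\varepsilon$ by $W'$ then changes $\psi$ by at most $2\tau$. Apply (20) to each of the finitely many weights.

In both cases, (20) and $\det A=1$ imply that $A^*A\to I$ locally uniformly, in probability. The function $\log\|Q\|$ is nonnegative and subharmonic, so (17) shows that $Q^{\pm1}$ is bounded in probability on compact sets. It follows that $\tilde Q(0)^2-Q(0)^2\to0$. Both $\tilde Q(0)$ and $Q(0)$ are positive, so $A(0)\to I$. On each circle about $0$, the mean of $|A-A(0)|^2$ equals the mean of $|A|^2-|A(0)|^2$, which tends to zero. Hence
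$$\tilde Q-Q=(A-I)Q\to0$$
locally uniformly, in probability.

Taking $W=\tilde W=I$ shows that $Q$ is Cauchy in probability as $\eta\to0$. Let $Q_*$ be its limit. It has determinant one, and so $Q_*(0)>0$. Taking $\tilde W=W_\varepsilon$ gives the first assertion. Finally, $(\det P_\varepsilon(0))^2=\varepsilon^m\exp\int\log\det W_\varepsilon$, and $W_0$ is block diagonal with blocks $(I,-g)\Phi_v(I,-g)^*$ and $\Phi_y$. This gives (13). ∎

### D. Proof of Theorem 8

Almost surely $f$ is bounded and (12) holds. Up to constant factors, (2) then equals
$$\|fa+b\|_2^2+\varepsilon\|a\|_2^2.\tag{22}$$

*Upper bound.* Put $\eta^2=\varepsilon+Cn^{-2\alpha}\log n$, so that $\eta\ge\|f-f_n\|_\infty$ by (5). Let $L'$ be $L_\eta$ with $f_n$ in place of $f$. The densities $\Phi'=L'^*L'$ and $L_\eta^*L_\eta$ are within a factor $3$ of each other.

The inverse of $\Phi'$ is a trigonometric polynomial of degree at most $n$. If $P'$ is the factor of $\Phi'$, then $P'^{-1}=\Phi'^{-1}P'^*$ has no frequencies above $n$. So the optimal $p=P'^{-1}P'(0)q$ is a polynomial of degree at most $n$. Using it in (22) gives $\Omega_{\rm b}(n,\varepsilon)\le CP(0)^*P(0)$, where $P$ is the factor of $L_\eta^*L_\eta$. Since $\varepsilon_n\le\eta^2\le C\varepsilon_n\log(1/\varepsilon_n)$, the upper bound follows from (12).

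*Lower bound.* We claim that almost surely, for all large $n$ and all polynomials $a,b$ of degree at most $n$,
$$\|fa+b\|_2^2\ge c\,(n\log^3n)^{-2\alpha}\|a\|_2^2.\tag{23}$$
For $j\ge1$, the coefficient of $z^{-j}$ in $fa+b$ is $\sum_{i=0}^ng_{i+j}^*a_i$. Put $n'=n+1$, $k=\lceil\log^3n\rceil$ and $\sigma=(kn')^{-\alpha-1/2}$. For $k\le l<2k$, let $H_l$ be the block matrix $(g_{i+j}^*)$ with rows $2ln'\le j<(2l+1)n'$ and columns $0\le i\le n$.

These matrices are independent, and $\mathbb EH_l^*H_l\ge cn'\sigma^2I$. The norm of a Hankel matrix is at most the maximum of its symbol. By the Salem–Zygmund inequality, $\|H_l\|^2\le Cn'\sigma^2\log n$ except with probability $Cn^{-4}$. Let $Y_l$ equal $H_l^*H_l$ when this bound holds, and $0$ otherwise. By the Cauchy–Schwarz inequality, the truncation changes the expectation by $O(\sigma^2)$. Hence $\mathbb EY_l\ge cn'\sigma^2I$ for large $n$.

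The matrix Chernoff inequality [17] concerns independent matrices $0\le Y_l\le\lambda I$ with $\sum\mathbb EY_l\ge\mu I$. It states that $\sum Y_l\ge\frac12\mu I$, except with probability at most $e^{-\mu/(8\lambda)}$ times the dimension. Here this probability is at most $mn'e^{-c\log^2n}$, which is summable in $n$. Since we may take $\mu=c(kn')^{-2\alpha}$, (23) follows.

By (23), on polynomials of degree at most $n$ the form (22) is at least $\frac12\int|L_\eta p|^2$, where $\eta^2=\varepsilon+c(n\log^3n)^{-2\alpha}$. This $\eta^2$ lies between $c\,\varepsilon_n(\log(1/\varepsilon_n))^{-6\alpha}$ and $C\varepsilon_n$. The lower bound follows from (12).

*Prediction.* By (23), the covariance matrix of $n+1$ consecutive observations is nonsingular. Both $\det\Omega_{\rm f}(n,\varepsilon)$ and $\det\Omega_{\rm b}(n,\varepsilon)$ equal its determinant divided by the corresponding determinant for $n$ observations. Hence $\det\Omega_{\rm f}(n,\varepsilon)$ equals $\varepsilon_n^m$ up to powers of $\log(1/\varepsilon_n)$. By Proposition 2 and (5), $r$ eigenvalues lie in $[c,C]$ and the other $m$ are at most $C\varepsilon_n\log(1/\varepsilon_n)$. The determinant gives the matching lower bounds. ∎

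## References

[1] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, vol. 98, 1957.

[2] Y. Chen, J. Karlsson, and T. T. Georgiou, "The rôle of the time-arrow in mean-square estimation of stochastic processes," arXiv preprint, 2015.

[3] R. G. Douglas, H. S. Shapiro, and A. L. Shields, "Cyclic vectors and invariant subspaces for the backward shift operator," *Ann. Inst. Fourier*, vol. 20, 1970.

[4] A. Lindquist and G. Picci, *Linear Stochastic Systems*. Springer, 2015.

[5] W. Cao, G. Picci, and A. Lindquist, "Identification of low rank vector processes," *Automatica*, vol. 151, 2023.

[6] B. R. Hunt, T. Sauer, and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[7] M. Rosenblatt, "Some purely deterministic processes," *J. Math. Mech.*, vol. 6, 1957.

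[8] N. M. Babayan and M. S. Ginovyan, "Asymptotic behavior of the prediction error for stationary sequences," arXiv:2210.06603, 2022.

[9] H. Kwakernaak and R. Sivan, "The maximally achievable accuracy of linear optimal regulators and linear optimal filters," *IEEE Trans. Automat. Control*, vol. 17, 1972.

[10] W. Cao and A. Lindquist, "Spectral factorization of rank-deficient rational densities," arXiv:2212.06990, 2022.

[11] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, vol. 44, 1981.

[12] A. Sen and B. Virág, "Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 16, 2011.

[13] L. Pastur and A. Pushnitski, "Ergodic Hankel operators," arXiv:2509.25010, 2025.

[14] S. K. Donaldson, "Boundary value problems for Yang–Mills fields," *J. Geom. Phys.*, vol. 8, 1992.

[15] R. R. Coifman and S. Semmes, "Interpolation of Banach spaces, Perron processes, and Yang–Mills," *Amer. J. Math.*, vol. 115, 1993.

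[16] J.-P. Kahane, *Some Random Series of Functions*, 2nd ed. Cambridge University Press, 1985.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
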